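# How Indefinite Is the Derivative Kernel? A Square-Root Law for Additive Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a Gaussian process requires the derivative of the kernel matrix with respect to the length-scale. This matrix is indefinite, and we ask how many of its eigenvalues are positive. Its Fourier symbol suggests a number that stays bounded as the number $N$ of data points grows. We show that the answer is instead $(c_t+o(1))\sqrt{PN}$ for an additive Gaussian kernel with $P$ feature windows of length $t$ and independent data with a bounded, compactly supported density. Here $c_1=2/\pi$, $c_2=1/\sqrt2$ and $c_3=2\sqrt2/\pi$. The constant does not depend on the length-scale, the density or the overlap of the windows. The same law holds at every level of precision, with $N$ replaced by the numerical rank. The proof also gives the exact logarithmic asymptotics of the smallest eigenvalue of the kernel matrix, and the leading constants of the log-determinant gradient and the Fisher information.

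## 1. Introduction

Additive kernels split the features of a data set into small windows, so that fast low-dimensional summation methods can be used on high-dimensional data. Wagner, Nestler and Stoll [15] developed such a scheme on the basis of the non-equispaced fast Fourier transform (NFFT). They extended it to the derivative of the kernel with respect to the length-scale, which is used for Gaussian process training in [16].

Let $\mathcal W_1,\dots,\mathcal W_P\subseteq\{1,\dots,d\}$ be distinct nonempty windows, which may overlap. For nodes $x_1,\dots,x_N\in\mathbb R^d$ and a length-scale $\ell>0$, the kernel matrix $K$ and the derivative kernel matrix $D=\ell\,\partial K/\partial\ell$ have the entries

$$
K_{ij}=\sum_{s=1}^P e^{-z_{ijs}/2},\qquad D_{ij}=\sum_{s=1}^P z_{ijs}\,e^{-z_{ijs}/2},\qquad z_{ijs}=\frac{\|x_i^{\mathcal W_s}-x_j^{\mathcal W_s}\|^2}{\ell^2}.
$$

The matrix $K$ is positive semidefinite. The matrix $D$ has zero diagonal and is therefore indefinite unless it vanishes. Many tools for kernel matrices, such as pivoted Cholesky factorizations and Nyström approximations, rely on definiteness. It is natural to ask how far $D$ is from having this property. We measure this by the number $\nu_+(D)$ of positive eigenvalues, which is the smallest rank of a correction that makes $-D$ positive semidefinite.

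Two observations suggest that $\nu_+(D)$ is bounded in $N$. First, $\ell^2D$ tends to a squared distance matrix as $\ell\to\infty$, and such a matrix has at most one positive eigenvalue. Second, the Fourier transform of the $s$-th summand has the sign of $|\mathcal W_s|-\ell^2\|\xi\|^2$. Its periodic summation thus has finitely many positive Fourier coefficients, and their number bounds $\nu_+$ for the periodic kernel on any set of nodes.

Both observations are misleading. Let $t$ be the maximal window length and let $P_*$ be the number of windows of that length. For random nodes and every fixed $\ell$ we prove

$$
\nu_+(D)\sim c_t\sqrt{P_*N},\qquad c_t=\frac{t^{t/2}\sqrt{t!}}{2^t\,\Gamma(t/2+1)^2}. \tag{1.1}
$$

The study of the inertia of radial kernel matrices goes back to Schoenberg [14] and Micchelli [11]. For their conditionally definite kernels, one of the two signs occurs a bounded number of times. Widom [18] determined eigenvalue asymptotics for convolution kernels with a positive, rapidly decreasing Fourier transform. We are not aware of earlier work on the inertia of $D$, even for one window.

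Our method is related to the flat limit, in which $N$ is fixed, $\ell\to\infty$, and kernel problems become polynomial problems; see Driscoll and Fornberg [7], Barthelmé and Usevich [1], and Diab and Batenkov [6]. We show that such a reduction also takes place for fixed $\ell$ and $N\to\infty$, and we identify the polynomial degree up to a factor $1+o(1)$.

This also sharpens results on $K$ itself. For one Gaussian kernel in $t$ variables, the classical lower bound for $\lambda_{\min}(K)$ decays like $\exp(-Ch^{-2})$ in the separation distance $h$ [17, Chapter 12]. This is at best $\exp(-CN^{2/t})$, whereas Belkin [2] gives an upper bound of the form $\exp(-cN^{1/t})$. For a single univariate kernel, the sharp logarithmic order is contained in the estimates of Karvonen and Suzuki [8]; see also [12, Section 2.3].

The closest work on $D$ is that of Qaqish, Banerjee and Li [13], who treat one window and a fixed noise variance. By recovering a growing number of Taylor coefficients from the data, they determine the Fisher information up to constant factors. They do not decide whether its normalized version converges. We also work with Taylor coefficients. The exact constants come from two estimates for random Vandermonde matrices that hold arbitrarily close to the square case.

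These two estimates are proved in Section 2. Section 3 introduces a polynomial model for $D$ in Fourier space and analyzes its spectrum. Section 4 contains the main theorems. Section 5 treats approximate products, degenerate nodes and the Matérn kernel, and Section 6 concludes.

### Main Contributions

- The square-root law (1.1), together with its version for the eigenvalues above any threshold $\beta=o(N)$ (Theorem 4.3).
- The asymptotics $\log\lambda_{\min}(K)\sim-\frac1t(t!N/P_*)^{1/t}\log N$ (Theorem 4.1).
- Exact leading terms for the log-determinant gradient and the Fisher information, for all windows and all noise variances $\beta=o(N)$ (Theorem 4.4).

## 2. Additive Polynomials at Random Nodes

### 2.1. Setting and Notation

In Sections 2–4, the windows and $\ell$ are fixed. The nodes $x_1,x_2,\dots$ are independent and identically distributed with a bounded density on $\Omega=[-1/4,1/4]^d$. Any bounded support can be scaled into $\Omega$. We need no lower bound on the density and no independence between features.

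The letter $C$ denotes constants that depend only on $d$, the windows, $\ell$ and the density. They may change from line to line, and a subscript indicates a further dependence. We write $d_s=|\mathcal W_s|$ and define

$$
\Lambda_k=\{\alpha\in\mathbb N_0^d:\ |\alpha|\le k,\ \operatorname{supp}\alpha\subseteq\mathcal W_s\text{ for some }s\},\qquad L_k=|\Lambda_k|=\frac{P_*k^t}{t!}+O(k^{t-1}).
$$

Let $\mathcal A_k$ be the real span of the monomials $x^\alpha$, $\alpha\in\Lambda_k$. This space is translation invariant. The moments of a vector $v\in\mathbb C^N$ are

$$
\mu_\alpha(v)=N^{-1/2}\sum_{j=1}^Nv_jx_j^\alpha .
$$

For a polynomial $p$, let $|p|$ be the Euclidean norm of its monomial coefficients, and let $|p|_y=|p(y+\cdot)|$. If $\deg p\le k$ with $k\ge1$, and $y\in\Omega$, then $|p|$, $|p|_y$ and $\max_{x\in\Omega}|p(x)|$ agree up to factors $C^k$. This follows from the binomial theorem and an expansion in tensor products of Chebyshev polynomials.

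The Remez inequality of Brudnyi and Ganzburg [4] states that

$$
\max_{x\in\Omega}|p(x)|\le\Big(\frac{4d\operatorname{vol}\Omega}{\operatorname{vol}E}\Big)^k\sup_{x\in E}|p(x)|
$$

for every measurable $E\subseteq\Omega$ of positive volume. Hence, if $p\neq0$ and $x$ is a node or is uniform on $\Omega$,

$$
\mathbb P\big(|p(x)|\le\theta^k|p|\big)\le C\theta\qquad\text{for all }\theta>0. \tag{2.1}
$$

### 2.2. More Nodes than Coefficients

The first lemma uses the vertex count known from sample compression [10] and scenario optimization [5].

**Lemma 2.1.** *Let $0<\varepsilon\le1$, $k\ge1$ and $N\ge(1+\varepsilon)L_k$. With probability at least $1-e^{-N}$,*

$$
\frac1N\sum_{j=1}^Np(x_j)^2\ge C_\varepsilon^{-k}|p|^2\qquad\text{for all }p\in\mathcal A_k .
$$

*Proof.* Put $L=L_k$ and consider a block of $J=\lceil(1+\varepsilon)L\rceil$ nodes. Almost surely, any $L$ nodes are unisolvent for $\mathcal A_k$. The polynomials $p\in\mathcal A_k$ with $|p(x_j)|\le1$ on the block therefore form a bounded polytope. Call the block *bad* if this polytope contains some $p$ with $|p|>\theta^{-k}$. By convexity, it then has a vertex with this property.

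Each vertex solves $L$ equations $p(x_j)=\pm1$. Once the indices and signs are fixed, the solution is independent of the other $J-L\ge\varepsilon J/2$ nodes. If its norm exceeds $\theta^{-k}$, then by (2.1) each of these nodes satisfies $|p(x_j)|\le1$ with probability at most $C\theta$. For sufficiently small $\theta=\theta(\varepsilon)$, a block is thus bad with probability at most

$$
\binom JL2^L(C\theta)^{J-L}\le3^J(C\theta)^{\varepsilon J/2}\le e^{-6J}.
$$

Form $B=\lfloor N/J\rfloor\ge N/(2J)$ disjoint blocks. The probability that at least half of them are bad is at most $2^Be^{-3JB}\le e^{-N}$. For any $p$, a block that is not bad contains a node with $|p(x_j)|\ge\theta^k|p|$. Outside the exceptional event we obtain

$$
\frac1N\sum_{j=1}^Np(x_j)^2\ge\frac{\theta^{2k}}{4J}|p|^2 ,
$$

and $J\le C^k$ finishes the proof. ∎

### 2.3. More Coefficients than Nodes

We now have to separate each node from all the others by a polynomial. Applying (2.1) with a union bound over the nodes would lose a factor $k^{-Ck}$, which would destroy the constants in Section 4. We avoid this by passing to a very small cube, where the effective degree of the separating polynomial is only a small fraction of $k$.

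**Lemma 2.2.** *Let $k=k(N)$ satisfy $L_k/N\to\rho\in(1,\infty)$, and let $\eta>0$. Almost surely, for all large $N$,*

$$
\sum_{\alpha\in\Lambda_k}|\mu_\alpha(v)|^2\ge k^{-\eta k}\|v\|^2\qquad\text{for all }v\in\mathbb C^N .
$$

*Proof.* Choose $\varepsilon>0$ with $\rho(1-\varepsilon^t)>1$ and $28\varepsilon t<\eta$, and put $m=\lceil\varepsilon k\rceil$. For large $N$ we have $L_k-L_m\ge N$ and $L_m\ge\varepsilon^tN$. Note also that $N\le L_k\le Ck^t$.

*Step 1.* Fix $y\in\Omega$. We claim that, with probability at least $1-e^{-N}$, there is a polynomial $p=\sum_{\alpha\in\Lambda_k}p_\alpha(x-y)^\alpha$ with

$$
p(x_1)=\dots=p(x_{N-1})=0,\qquad\sum_{\alpha\in\Lambda_m}p_\alpha^2=1,\qquad|p|_y\le C_\varepsilon^k . \tag{2.2}
$$

Let $E$ be the span of $(x-y)^\alpha$, $\alpha\in\Lambda_k\setminus\Lambda_m$, with the norm $|\cdot|_y$. Let $V:E\to\mathbb R^{N-1}$ be evaluation at the first $N-1$ nodes. Gram–Schmidt orthogonalization of the rows shows that the product of the $N-1$ singular values of $V$ equals $\prod_{j<N}\delta_j$, where

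$$
\delta_j=\max\{|u(x_j)|:\ u\in E,\ |u|_y=1,\ u(x_1)=\dots=u(x_{j-1})=0\}.
$$

Admissible polynomials $u$ exist because $\dim E\ge N$. Given the earlier nodes, (2.1) yields $\mathbb P(\delta_j\le\theta^k)\le C\theta$. The conditional expectation of $\delta_j^{-1/(2k)}$ is therefore at most $C$. By Markov's inequality, $\prod_j\delta_j\ge C^{-kN}$ with probability at least $1-e^{-N}$.

All singular values are at most $C^k$, and $L_m\ge\varepsilon^tN$. On this event, for $C_\varepsilon$ large enough, fewer than $L_m$ singular values lie below $C_\varepsilon^{-k}$. Since $\dim\mathcal A_m=L_m$, there is $g\in\mathcal A_m$ with $|g|_y=1$ whose vector of values is orthogonal to the corresponding left singular vectors. This vector has norm at most $C^k$. It therefore equals $Vu$ for some $u\in E$ with $|u|_y\le(CC_\varepsilon)^k$. The polynomial $p=g-u$ satisfies (2.2).

*Step 2.* We show that, with probability at least $1-CN^{-3}$, some nonzero $p\in\mathcal A_k$ vanishes at $x_1,\dots,x_{N-1}$ and satisfies

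$$
|p(x_N)|\ge N^{-14m}|p|. \tag{2.3}
$$

Since the density is bounded, we may assume that $x_N$ is uniform on $\Omega$. Tile $\Omega$ by cubes $y+h\Omega$ with $h=N^{-7}$. Then $x_N=y+hz$, where the center $y$ and the uniform point $z\in\Omega$ are independent of each other and of the other nodes.

Condition on $y$ and the other nodes, and take $p$ from (2.2). Write $p(y+hz)=f_0(z)+f_1(z)$, where $f_0$ collects the terms of degree at most $2m$. Then

$$
|f_0|\ge h^m=N^{-7m},\qquad\max_{z\in\Omega}|f_1(z)|\le C_\varepsilon^kN^{-14m}.
$$

Apply (2.1) to $f_0$, with degree $2m$ and $\theta=N^{-3}$. With probability at least $1-CN^{-3}$ we get $|f_0(z)|\ge N^{-13m}$. Since $C_\varepsilon^k=o(N^m)$ for every fixed constant $C_\varepsilon$, (2.3) follows.

*Step 3.* By symmetry, a union bound and the Borel–Cantelli lemma, almost surely for large $N$ every node $x_j$ has a separating polynomial $p$ as in (2.3). Normalize it by $|p|=1$. Then

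$$
N^{-28m-1}|v_j|^2\le\Big|N^{-1/2}\sum_iv_ip(x_i)\Big|^2\le\sum_{\alpha\in\Lambda_k}|\mu_\alpha(v)|^2 .
$$

Averaging over $j$ gives the lower bound $N^{-28m-2}\|v\|^2$. This is at least $k^{-\eta k}\|v\|^2$ for large $N$. ∎

## 3. The Derivative Kernel in Fourier Space

### 3.1. Fourier Representation

Let $\gamma_s$ be the standard Gaussian measure on the coordinate subspace $\mathbb R^{\mathcal W_s}\subseteq\mathbb R^d$, and let $\mathcal H=\bigoplus_sL_2(\gamma_s)$. A function of $\omega\in\mathbb R^d$ is regarded as an element of $\mathcal H$ through its restrictions to these subspaces. We also use the weighted norm $\|f\|_*=\|(1+\|\omega\|^2)f\|$.

Let $q$ act on the $s$-th summand as multiplication by $d_s-\|\omega\|^2$, and define

$$
\Phi:\mathbb C^N\to\mathcal H,\qquad\Phi v=N^{-1/2}\sum_{j=1}^Nv_je^{\mathrm ix_j^\top\omega/\ell}.
$$

The formula for the Fourier transform of the Gaussian, and its Laplacian, give

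$$
\Phi^*\Phi=K/N,\qquad\Phi^*q\Phi=D/N. \tag{3.1}
$$

Let $\mathcal P_k\subset\mathcal H$ be the complex span of the functions $\phi_\alpha=(\mathrm i\omega/\ell)^\alpha/\alpha!$, $\alpha\in\Lambda_k$. It has dimension $L_k$. As an element of $\mathcal H$, the Taylor polynomial of $\Phi v$ of degree $k$ is

$$
T_kv=\sum_{\alpha\in\Lambda_k}\mu_\alpha(v)\phi_\alpha\in\mathcal P_k .
$$

We write $h_j$ for the orthonormal Hermite polynomials of the standard Gaussian measure, and $h_\alpha$ for their tensor products. They satisfy $h_j'=\sqrt j\,h_{j-1}$, $|h_j(0)|\le1$ and $\omega h_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$.

**Lemma 3.1.** *For $1\le j\le k$ and $g=\sum_{\alpha\in\Lambda_k}g_\alpha\phi_\alpha$ we have, with $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm,*

$$
\big\|(1+\|\omega\|^2)(\Phi-T_k)\big\|_{\rm HS}^2\le C^kk^{-k}, \tag{3.2}
$$

$$
\sum_{\alpha\in\Lambda_j}|g_\alpha|^2\le C^kk^{j}\|g\|^2 . \tag{3.3}
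$$

*Proof.* By Taylor's theorem, each of the $N$ columns of $\Phi-T_k$ is bounded pointwise by $N^{-1/2}(C\|\omega\|)^{k+1}/(k+1)!$. The Gaussian moments of order $2k+6$ are at most $C^kk^k$, which gives (3.2).

For (3.3), note that $|g_\alpha|=\ell^{|\alpha|}|\partial^\alpha g(0)|$. Restrict $g$ to a window containing $\operatorname{supp}\alpha$ and expand it in the polynomials $h_\lambda$, $|\lambda|\le k$. Since $|\partial^\alpha h_\lambda(0)|\le k^{|\alpha|/2}$, the claim follows from the Cauchy–Schwarz inequality. ∎

### 3.2. The Polynomial Model

Our model for $D$ is the compression $Q_k$ of $q$ to $\mathcal P_k$. It depends neither on the nodes nor on $\ell$.

To handle overlapping windows we use inclusions $\mathcal P_k^-\subseteq\mathcal P_k\subseteq\mathcal P_k^+$. The space $\mathcal P_k^+$ consists of all elements of $\mathcal H$ whose components are polynomials of degree at most $k$. For $\mathcal P_k^-$ we additionally require that the $s$-th component is zero if $d_s<t$ and is divisible by $\pi_s=\prod_{i\in\mathcal W_s}\omega_i$ if $d_s=t$. The first inclusion holds because, for $d_s=t$, the monomial $\pi_s$ vanishes on the subspaces of all other windows. The codimension of $\mathcal P_k$ in $\mathcal P_k^+$ is $O(k^{t-1})$.

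**Lemma 3.2.** *For every $u>0$, as $k\to\infty$,*

$$
F_k(u):=k^{-t/2}\,\nu_+\big(Q_k-(t-u)I\big)\longrightarrow F(u):=\frac{P_*\,u^{t/2}}{2^t\,\Gamma(t/2+1)^2}.
$$

*Proof.* Put $U=t-q$, and let $\tau_1,\dots,\tau_{L_k}\ge0$ be the eigenvalues of its compression to $\mathcal P_k$. Then $k^{t/2}F_k(u)$ counts the $\tau_i<u$. We have $U\ge\|\omega\|^2$, with equality on the windows of length $t$.

*Lower bound.* Fix $\varepsilon\in(0,1/2)$ and a window $\mathcal W_s$ of length $t$, whose subspace we identify with $\mathbb R^t$. Let $O=\{\omega:\|\omega\|^2<u,\ \pi_s(\omega)\ne0\}$. For fixed $\chi\in C_c^\infty(O)$ and $\|\xi\|\le(1-2\varepsilon)\sqrt k$, we claim that $\chi e^{\mathrm i\xi^\top\omega}$ has $\|\cdot\|_*$-distance $O(k^{-t})$ from the $s$-th summand of $\mathcal P_k^-$, uniformly in $\xi$.

To see this, write $\chi=\pi_s\int\psi(y)e^{\mathrm iy^\top\omega}\,dy$ with a Schwartz function $\psi$. The region $\|y\|>\varepsilon\sqrt k$ contributes $O(k^{-t})$. In the remaining region, $z=\xi+y$ satisfies $\|z\|^2\le(1-\varepsilon)^2k$. The Hermite component of degree $j$ of $e^{\mathrm iz^\top\omega}$ has the Poisson weight $e^{-\|z\|^2}\|z\|^{2j}/j!$ as its squared norm. Multiplication by $(1+\|\omega\|^2)\pi_s$ increases its norm by at most $C(j+1)^{1+t/2}$. Hence the components with $j>k-t$ contribute an amount that is exponentially small in $k$. This proves the claim.

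Let $v_t=\pi^{t/2}/\Gamma(t/2+1)$ be the volume of the unit ball. Choose finitely many disjoint closed axis-parallel cubes $Z\subset O$ of total volume at least $(1-\varepsilon)v_tu^{t/2}$. Choose cutoffs $\chi_Z\in C_c^\infty(O)$ with disjoint supports and $\chi_Z=1$ on $Z$. If $Z$ has side length $l_Z$, consider the functions

$$
\chi_Ze^{\mathrm i\xi^\top\omega},\qquad\xi\in(2\pi/l_Z)\mathbb Z^t,\quad\|\xi\|\le(1-2\varepsilon)\sqrt k .
$$

Their total number is $O(k^{t/2})$ and at least $(1-o(1))(1-2\varepsilon)^{t+1}v_t^2(2\pi)^{-t}(uk)^{t/2}$.

Let $f$ be a linear combination of these functions with coefficient vector $c$. The exponentials are orthogonal on each cube for Lebesgue measure, and the Gaussian density is bounded below on $O$. Hence $\|f\|\ge c_0\|c\|$ with $c_0>0$ independent of $k$. By the choice of the supports, $\langle Uf,f\rangle\le u'\|f\|^2$ for a fixed $u'<u$.

Replacing each function by its polynomial approximant changes $f$ by $o(1)\|c\|$ in $\|\cdot\|_*$. For large $k$ we thus obtain a subspace of $\mathcal P_k^-$ of the same dimension on which $u-U$ is positive definite. Different windows give subspaces in different summands of $\mathcal H$. Letting $\varepsilon\to0$ yields

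$$
\liminf_kF_k(u)\ge P_*v_t^2(2\pi)^{-t}u^{t/2}=F(u). \tag{3.4}
$$

*Upper bound.* We use the convexity argument of Berezin [3] and Lieb [9]. Jensen's inequality, applied to each eigenvector, bounds $\sum_ie^{-\tau_i/2}$ by the trace of the compression of $e^{-U/2}$ to $\mathcal P_k$. This trace can only grow if we pass to $\mathcal P_k^+$ and replace $U$ by $\|\omega\|^2$.

In one variable, Mehler's formula $\sum_jz^jh_j(\omega)^2=(1-z^2)^{-1/2}e^{z\omega^2/(1+z)}$ gives

$$
\sum_{j\ge0}z^j\int h_j(\omega)^2e^{-\omega^2/2}\,d\gamma(\omega)=(2-2z)^{-1/2}.
$$

Taking $d_s$-th powers and summing the coefficients up to degree $k$, we obtain

$$
\sum_ie^{-\tau_i/2}\le\sum_{s=1}^P2^{-d_s/2}\binom{k+d_s/2}{k}\sim\frac{P_*(k/2)^{t/2}}{\Gamma(t/2+1)} .
$$

In terms of the counting functions, this says

$$
\limsup_k\int_0^\infty F_k(u)\,\frac{e^{-u/2}}2\,du\le\frac{P_*2^{-t/2}}{\Gamma(t/2+1)}=\int_0^\infty F(u)\,\frac{e^{-u/2}}2\,du. \tag{3.5}
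$$

Suppose that $F_k(u_0)\ge F(u_0)+2\varepsilon$ along a subsequence. Since $F_k$ is nondecreasing and $F$ is continuous, $F_k\ge F+\varepsilon$ on a fixed interval to the right of $u_0$. Together with (3.4) and Fatou's lemma, this contradicts (3.5). ∎

**Lemma 3.3.** *We have $\|Q_k\|\le Ck$ and, as $k\to\infty$,*

$$
\operatorname{tr}Q_k\sim-\frac{2t}{t+1}\,kL_k,\qquad\operatorname{tr}Q_k^2\sim\frac{4t}{t+1}\,k^2L_k .
$$

*Proof.* The three-term recurrence gives

$$
(\omega^2-1)h_j=\sqrt{(j+1)(j+2)}\,h_{j+2}+2jh_j+\sqrt{j(j-1)}\,h_{j-2}.
$$

Hence the compression of $q$ to one summand of $\mathcal P_k^+$ has norm $O(k)$ and trace $-2\sum_{|\alpha|\le k}|\alpha|$. The trace of its square is

$$
\sum_{|\alpha|\le k}\Big(4|\alpha|^2+2\sum_i\alpha_i(\alpha_i-1)\Big).
$$

For a window of length $t$, the averages of $|\alpha|$, $|\alpha|^2$ and $\alpha_i^2$ are asymptotic to $\frac{tk}{t+1}$, $\frac{tk^2}{t+2}$ and $\frac{2k^2}{(t+1)(t+2)}$. This gives the stated constants. The shorter windows and the passage from $\mathcal P_k^+$ to $\mathcal P_k$ change the two traces by $O(k^t)$ and $O(k^{t+1})$, respectively. ∎

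## 4. Spectral Asymptotics

Let $\beta=\beta_N\ge0$ be any deterministic sequence with $\beta/N\to0$. It will serve as an eigenvalue threshold or as a noise variance. For large $N$, define $b>1$ by $b^b=N/\beta$, with $b=\infty$ if $\beta=0$, and put

$$
\bar n=\Big(\frac{t!\,N}{P_*}\Big)^{1/t},\qquad n=\min\{\bar n,b\},\qquad r=\frac{P_*n^t}{t!}\le N .
$$

Then $n\to\infty$. For $\beta=0$ we have $r=N$, and for fixed $\beta>0$ we have $n\sim\log N/\log\log N$. Multiplying $\beta$ by a constant changes $n$ by a factor $1+o(1)$. For this reason, a signal variance $\sigma_f^2$ in front of the kernel does not affect the results.

### 4.1. The Smallest Eigenvalue of the Kernel Matrix

**Theorem 4.1.** *Almost surely,*

$$
\log\lambda_{\min}(K)\sim-\bar n\log\bar n\sim-\frac1t\Big(\frac{t!\,N}{P_*}\Big)^{1/t}\log N .
$$

*Proof.* Fix $\delta\in(0,1)$. For $k=\lfloor(1-\delta)\bar n\rfloor$ and large $N$ we have $L_k<N$, so $T_kv=0$ for some unit vector $v$. By (3.1) and (3.2),

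$$
\lambda_{\min}(K)/N\le C_\delta^{\bar n}\,\bar n^{-(1-\delta)\bar n}.
$$

For the lower bound, let $j=\lfloor(1+\delta)\bar n\rfloor$, so that $L_j/N\to(1+\delta)^t>1$. Apply Lemma 2.2 with degree $j$ and $\eta=\delta$, and Lemma 3.1 with $k=3j$. Almost surely, for large $N$ and all unit vectors $v$,

$$
\|T_{3j}v\|^2\ge C^{-j}j^{-(1+\delta)j},\qquad\|\Phi v-T_{3j}v\|^2\le C^jj^{-3j}.
$$

The second quantity is negligible compared with the first, so $\lambda_{\min}(K)/N\ge C^{-j}j^{-(1+\delta)j}$. Take logarithms and let $\delta\to0$ along a sequence. ∎

### 4.2. Reduction to the Polynomial Model

Put $\tilde\beta=\beta/N$ and $G=\Phi^*\Phi+\tilde\beta I=(K+\beta I)/N$. The next statement says that, at precision $\beta$, the range of $\Phi$ lies between two polynomial spaces of almost the same degree.

**Proposition 4.2.** *Fix $\delta\in(0,1/4)$ and put $k_\pm=\lfloor(1\pm2\delta)n\rfloor$. Almost surely, the following statements hold for all large $N$.*

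*(i) There is a linear map $R:\mathcal P_{k_-}\to\mathbb C^N$ with*

$$
\|\Phi Rg-g\|_*^2+\tilde\beta\|Rg\|^2\le e^{-2n}\|g\|^2\qquad\text{for all }g\in\mathcal P_{k_-}.
$$

*(ii) The matrix $G$ is invertible, and*

$$
\big\|(1+\|\omega\|^2)(\Phi-T_{k_+})G^{-1/2}\big\|_{\rm HS}\le e^{-n}.
$$

*Proof.* (i) Let $k=\lfloor(1-\delta)n\rfloor$. For large $N$ we have $N\ge(1+\delta/2)L_k$. The map $v\mapsto(\mu_\alpha(v))_{\alpha\in\Lambda_k}$ is the transpose of the normalized evaluation map in Lemma 2.1. By that lemma and the Borel–Cantelli lemma, it eventually has a right inverse of norm at most $C_\delta^n$.

Define $Rg$ by applying this right inverse to the coefficients $g_\alpha$ of $g$, extended by zero to $\Lambda_k$. Then $T_kRg=g$, and (3.3) gives

$$
\|Rg\|^2\le C_\delta^n\,n^{(1-2\delta)n}\|g\|^2 .
$$

By (3.2) and $\tilde\beta\le n^{-n}$, the left-hand side in (i) is at most $C_\delta^nn^{-\delta n}\|g\|^2$.

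(ii) We have $\lambda_{\min}(G)\ge n^{-(1+\delta)n}$ for large $N$. If $n=b$, this follows from $\tilde\beta=n^{-n}$. If $n=\bar n$, it follows from Theorem 4.1. By (3.2), the square of the norm in (ii) is at most $C^nn^{-\delta n}$. ∎

### 4.3. The Square-Root Law

Note that $\nu_+(M-\beta I)$ is the number of eigenvalues of a Hermitian matrix $M$ that exceed $\beta$.

**Theorem 4.3.** *With $c_t$ as in (1.1), almost surely*

$$
\nu_+(K-\beta I)\sim r,\qquad\nu_+(-D-\beta I)\sim r,\qquad\nu_+(D-\beta I)\sim c_t\sqrt{P_*r}.
$$

*More generally, for every fixed $a>-t$,*

$$
\nu_+(D+aK-\beta I)\sim c_t\Big(1+\frac at\Big)^{t/2}\sqrt{P_*r}. \tag{4.1}
$$

*In particular, the choice $\beta=0$ gives (1.1).*

*Proof.* Let $w$ be one of the multipliers $1$, $-q$ and $q+a$. Then $M=N\Phi^*w\Phi$ equals $K$, $-D$ and $D+aK$, respectively. Let $M_k$ be the compression of $w$ to $\mathcal P_k$. We claim that, in the situation of Proposition 4.2 and for large $N$,

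$$
\nu_+(M_{k_-}-\delta I)\le\nu_+(M-\beta I)\le\nu_+(M_{k_+}+\delta I). \tag{4.2}
$$

Both inequalities rest on the bound

$$
|\langle wf,f\rangle-\langle wg,g\rangle|\le C_a\|f-g\|_*(\|f\|+\|g\|). \tag{4.3}
$$

First let $g\ne0$ lie in the positive spectral subspace of $M_{k_-}-\delta I$, and put $v=Rg$. By part (i) and (4.3),

$$
\langle w\Phi v,\Phi v\rangle-\tilde\beta\|v\|^2\ge(\delta-C_ae^{-n})\|g\|^2>0 .
$$

Thus $R$ is injective on this subspace, and $M-\beta I$ is positive definite on its image.

Next let $v\ne0$ lie in the positive spectral subspace of $M-\beta I$. Put $f=\Phi v$, $g=T_{k_+}v$ and $z=(\|g\|^2+\tilde\beta\|v\|^2)^{1/2}$. Part (ii) gives

$$
\|f-g\|_*\le e^{-n}\big(\|f\|^2+\tilde\beta\|v\|^2\big)^{1/2}\le e^{-n}\big(z+\|f-g\|_*\big),
$$

so that $\|f-g\|_*\le2e^{-n}z$. Since $\langle wf,f\rangle>\tilde\beta\|v\|^2$, (4.3) yields

$$
\langle wg,g\rangle>\tilde\beta\|v\|^2-C_ae^{-n}z^2\ge-\delta\|g\|^2 .
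$$

The strict inequality forces $g\ne0$. Thus $T_{k_+}$ is injective on this subspace, and $M_{k_+}+\delta I$ is positive definite on its image. This proves (4.2).

For $w=1$, the outer terms of (4.2) equal $L_{k_\pm}\sim(1\pm2\delta)^tr$. For $w=-q$, they equal $L_{k_\pm}-O(n^{t/2})$ by Lemma 3.2. For $w=q+a$ and $\delta<t+a$, the same lemma shows that they are asymptotic to $F(t+a\pm\delta)\,k_\pm^{t/2}$. Let $\delta\to0$ along a sequence and insert $n^{t/2}=\sqrt{t!\,r/P_*}$. ∎

The range of $a$ in (4.1) is complete. Indeed, $q\le t$ and (3.1) show that $D+aK$ is negative semidefinite for $a\le-t$.

### 4.4. Log-Determinant Gradient and Fisher Information

Let $\hat K=K+\beta I$. The derivative of $\log\det\hat K$ with respect to $\log\ell$ is $\operatorname{tr}(\hat K^{-1}D)$. The other three traces in the next theorem are twice the entries of the Fisher information for $(\log\sigma_f^2,\log\ell)$ in the model $\mathcal N(0,\sigma_f^2K+\beta I)$ at $\sigma_f=1$.

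**Theorem 4.4.** *Almost surely,*

$$
\operatorname{tr}(\hat K^{-1}D)\sim\operatorname{tr}(\hat K^{-1}K\hat K^{-1}D)\sim-\frac{2t}{t+1}\,nr,
$$

$$
\operatorname{tr}\big((\hat K^{-1}K)^2\big)\sim r,\qquad\operatorname{tr}\big((\hat K^{-1}D)^2\big)\sim\frac{4t}{t+1}\,n^2r .
$$

*Proof.* We work in the situation of Proposition 4.2, with constants independent of $\delta$. Put $A=\Phi G^{-1/2}$ and $B=T_{k_+}G^{-1/2}$. Then $\|A\|\le1$. The traces in question are $\operatorname{tr}(A^*qA)$ and $\operatorname{tr}(A^*wA\,A^*w'A)$ with $w,w'\in\{1,q\}$.

The operator $B$ has rank $O(r)$ and norm at most $1+e^{-n}$. By part (ii), both $A$ and $B$ have Hilbert–Schmidt norm $O(\sqrt r)$. Hence

$$
A^*wA-B^*wB=\big(w(A-B)\big)^*A+B^*w(A-B)
$$

has trace norm $O(e^{-n}\sqrt r)$. Also $\|B^*wB\|\le Cn$ by Lemma 3.3. Replacing $A$ by $B$ therefore changes each trace by $o(1)$.

For $g\in\mathcal P_{k_-}$, part (i) gives

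$$
\langle(I-AA^*)g,g\rangle=\min_v\big(\|\Phi v-g\|^2+\tilde\beta\|v\|^2\big)\le e^{-2n}\|g\|^2 .
$$

Since $0\preceq I-AA^*\preceq I$, it follows that $\|g-AA^*g\|\le e^{-n}\|g\|$. Consider $S=BB^*$ as an operator on $\mathcal P_{k_+}$. Then $S-I$ has norm at most $C$, and its restriction to $\mathcal P_{k_-}$ has norm at most $Ce^{-n}$. Its trace norm is thus at most

$$
C(L_{k_+}-L_{k_-})+Ce^{-n}r\le C\delta r
$$

for large $N$. Let $M$ and $M'$ be the compressions of $w$ and $w'$ to $\mathcal P_{k_+}$. We obtain

$$
\operatorname{tr}(B^*qB)=\operatorname{tr}Q_{k_+}+O(\delta nr),
$$

$$
\operatorname{tr}(B^*wB\,B^*w'B)=\operatorname{tr}(MSM'S)=\operatorname{tr}(MM')+O\big(\delta r\|M\|\|M'\|\big).
$$

Apply Lemma 3.3 and let $\delta\to0$ along a sequence. ∎

**Remark 4.5.** Consider one window of length $d$, a fixed $\beta>0$, and a density that is also bounded below on some cube. Suppose that $(\sigma_f^2,\ell,\beta)$ is estimated by maximum likelihood over a compact box in $(0,\infty)^3$ with the true value in its interior. By [13, Theorem 3.1 and Corollaries 3.4 and 3.6], the estimator is asymptotically normal with the inverse Fisher information as covariance, and the noise variance decouples asymptotically. Theorem 4.4 shows that the remaining normalized $2\times2$ block converges. Inverting its limit gives

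$$
\Big(\frac{\log N}{\log\log N}\Big)^{(d+2)/2}\big(\log\hat\ell-\log\ell\big)\ \Longrightarrow\ \mathcal N\Big(0,\ \frac{(d+1)^2\,(d-1)!}{2}\Big).
$$

The limiting variance depends only on the dimension.

## 5. Scope of the Square-Root Law

### 5.1. Approximate Kernel Products

Fast summation replaces $D$ by a matrix $\tilde D$ with a small entrywise error. Suppose that $\tilde D$ is Hermitian and $|\tilde D_{ij}-D_{ij}|\le\varepsilon_N$, where $0<\varepsilon_N\to0$ is deterministic. Put $\beta=2N\varepsilon_N$. Then $\|\tilde D-D\|\le\beta/2$, so

$$
\nu_+\big(\pm D-\tfrac32\beta I\big)\le\nu_+(\pm\tilde D-\beta I)\le\nu_+\big(\pm D-\tfrac12\beta I\big).
$$

By Theorem 4.3, $\tilde D$ has $(1+o(1))r$ eigenvalues below $-\beta$ and $(c_t+o(1))\sqrt{P_*r}$ eigenvalues above $\beta$. Every such approximation thus inherits the law above its error level. In particular, no uniformly convergent sequence of real even trigonometric approximations of the derivative kernel on $\Omega-\Omega$ can have a bounded number of positive coefficients.

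### 5.2. Degenerate Nodes

The density assumption cannot be dropped. Take one window and nodes $x_j=\varrho u_j$ with unit vectors $u_j$ and $\lambda=\varrho^2/\ell^2\le1$. With $z=u_i^\top u_j$ we have

$$
D_{ij}=2\lambda e^{-\lambda}(1-z)e^{\lambda z}=2\lambda e^{-\lambda}\Big(1-\sum_{k\ge1}\frac{\lambda^{k-1}(k-\lambda)}{k!}z^k\Big).
$$

By the Schur product theorem, $D$ is a rank-one matrix minus a positive semidefinite matrix. Hence $\nu_+(D)\le1$ for all $N$.

### 5.3. The Matérn Kernel

For the second kernel treated in [15], the prediction made from the Fourier symbol is correct.

**Proposition 5.1.** *For the additive Matérn$(\frac12)$ kernel with fixed windows and fixed $\ell$, the number $\nu_+(\partial K/\partial\ell)$ is bounded uniformly over all $N$ and all nodes in $\Omega$.*

*Proof.* Since $\nu_+$ is subadditive, it suffices to treat one window, say of length $t$. Put $\sigma=(t+1)/2$. The spectral density is a constant multiple of $\ell^t(1+\ell^2\|\xi\|^2)^{-\sigma}$, and applying $\ell\,\partial_\ell$ multiplies it by $(t+1)(1+\ell^2\|\xi\|^2)^{-1}-1$.

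Let $\mu$ be the measure with mass $v_j$ at the $j$-th projected node. Then $v^\top(\partial K/\partial\ell)v$ is a positive multiple of

$$
(t+1)\|\mu\|_{H^{-\sigma-1}}^2-\|\mu\|_{H^{-\sigma}}^2 ,
$$

where the Sobolev norms are defined with the weight $1+\ell^2\|\xi\|^2$. On distributions supported in a fixed cube, the embedding of $H^{-\sigma}$ into $H^{-\sigma-1}$ is compact. On this space the form is therefore represented by a compact operator minus the identity, and its positive index is finite. ∎

## 6. Conclusion

For random data with a bounded density, the derivative of an additive Gaussian kernel matrix is negative semidefinite up to a correction of rank $(c_t+o(1))\sqrt{P_*N}$, and no correction of smaller rank suffices. At finite precision, the same holds with the numerical rank in place of $N$. The reason is that every fixed length-scale eventually leads to the same polynomial model in Fourier space. This reduction also determines the smallest eigenvalue of the kernel matrix on the logarithmic scale, and the leading terms of the traces used in Gaussian process training.

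The results are asymptotic. The proofs need a small power of the degree $n$ to dominate constants that depend on $\ell$, and $n$ grows very slowly when $\beta$ is fixed. We therefore make no claim about the accuracy of the leading terms at moderate sample sizes. Error terms, and the regime in which $\ell$ decreases with $N$, remain open.
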